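# A SHORT PROOF OF THE AVERAGE COHERENCE BOUND FOR SPARSE RECOVERY WITH THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the bound of Golbabaee and Vandergheynst [1] on the probability that Thresholding misses the support of a sparse signal. The setting is theirs: a real dictionary with unit norm atoms, a random support, independent standard Gaussian coefficients and no noise. The original argument optimizes a threshold for each support and then needs the optimal value to be concave in the coherence of that support. We remove both steps by taking the threshold proportional to the largest standard deviation of an off-support correlation. This yields the same bound with the same constants, for any distribution on supports of the given size.

***Index Terms***— Sparse representation, redundant dictionary, average coherence, Thresholding, Jensen's inequality

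## 1. INTRODUCTION

In sparse recovery one observes a combination of a few columns, or atoms, of a known $d\times m$ dictionary $\Phi$,

$$y=\Phi x,\qquad \|x\|_0=s, \tag{1}$$

and tries to find out which atoms were used. Thresholding answers by keeping the $s$ atoms that correlate best with $y$. Its success depends on how strongly an atom $\varphi_k$ interacts with the support $\Lambda$ of $x$, which is measured by

$$\mu_2(k,\Lambda)=\Big(\sum_{i\in\Lambda}\langle\varphi_k,\varphi_i\rangle^2\Big)^{1/2}. \tag{2}$$

A guarantee that maximizes this quantity over all supports can be spoiled by a few bad ones. For Gaussian coefficients, Golbabaee and Vandergheynst [1, Theorem 2] bounded the failure probability in terms of an average over supports instead.

The contribution of this paper is a simpler proof of their theorem. Two kinds of error have to be controlled: a correct atom may fall below a threshold, or a wrong atom may rise above it. We scale the threshold so that the bound on the second kind is the same for every support. Only the first kind is left to average, and its bound is concave because the Gaussian density decreases on the positive half-line.

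Section 2 fixes the model and Section 3 describes earlier work. Section 4 states the theorem and contains the whole proof. Section 5 gives an example and a consequence for the sparsity level, and Section 6 concludes.

## 2. SIGNAL MODEL AND RECOVERY ALGORITHM

Throughout, the atoms $\varphi_1,\dots,\varphi_m\in\mathbb R^d$ have unit $\ell_2$ norm and $1\le s<m$. The signal is

$$y=\sum_{i\in\Lambda}x_i\varphi_i, \tag{3}$$

where $\Lambda$ is a random subset of $\{1,\dots,m\}$ of size $s$ and, given $\Lambda$, the coefficients $x_i$ are independent standard Gaussians. The support is uniform in [1]. Here it may have any distribution.

Thresholding returns the indices of the $s$ largest values of $|\langle\varphi_k,y\rangle|$. To cover every rule for breaking ties, we count a tie as a failure and bound

$$P_f=P\Big(\min_{i\in\Lambda}|\langle\varphi_i,y\rangle|\le\max_{j\notin\Lambda}|\langle\varphi_j,y\rangle|\Big). \tag{4}$$

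We write $g$ for a standard Gaussian variable and, for $u\ge0$,

$$Q(u)=\frac1{\sqrt{2\pi}}\int_u^\infty e^{-r^2/2}\,dr,\qquad G(u)=P(|g|\le u)=1-2Q(u).$$

(The minus sign in the exponent is missing in [1], an evident misprint.)

## 3. PRIOR ART

Average case guarantees for Thresholding were given by Schnass and Vandergheynst [2] for random signs, and by Gribonval, Rauhut, Schnass and Vandergheynst [3] for multichannel Gaussian signals. Bajwa, Calderbank and Jafarpour [4] treat fixed coefficients on a random support. Their "average coherence" is a different quantity from the one used here. Ruetz and Schnass [5] handle random signs on non-uniform supports, using a tail inequality to discard the supports of large coherence. These results concern other signal models and give other bounds.

The closest work is [1] itself, which contains the only earlier proof of the theorem that we know of. With $\beta=\max_{j\notin\Lambda}\mu_2^2(j,\Lambda)$, it has three steps.

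1. For a fixed support and a threshold $\eta$, a union bound shows that failure has probability at most
$$sG(\eta)+2(m-s)\,Q\big(\eta/\sqrt\beta\big). \tag{5}$$
2. Expression (5) is minimized in $\eta$, which leads to
$$\eta_{opt}^2=\frac{2\beta}{1-\beta}\ln\frac{m-s}{s\sqrt\beta}. \tag{6}$$
3. The result of substituting (6) into (5) is stated, without proof, to be concave in $\beta$. Jensen's inequality is then applied to it.

We keep the union bound of step 1, which we prove again below, and the idea of averaging with Jensen's inequality. Both are due to [1]. We need neither the minimization of step 2 nor the concavity claim of step 3. Measuring a threshold in units of a standard deviation is also a classical device, see for instance [6]. Our observation is that doing so separately for each support makes those two steps unnecessary.

## 4. MAIN RESULTS

We first recall the quantity introduced in [1].

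**Definition 1** *The average coherence $\rho(s)\ge0$ is defined by*

$$\rho^2(s)=\mathbb E_\Lambda\{\beta(\Lambda)\},\qquad \beta(\Lambda)=\max_{j\notin\Lambda}\mu_2^2(j,\Lambda). \tag{7}$$

**Theorem 2** *In the model of Section 2, for every $t\ge0$,*

$$P_f\le s\big(1-2Q(t\rho(s))\big)+2(m-s)\,Q(t). \tag{8}$$

*In particular, if $\rho(s)>0$, then for every $\gamma\ge0$,*

$$P_f\le s\big(1-2Q(\gamma)\big)+2(m-s)\,Q\Big(\frac{\gamma}{\rho(s)}\Big). \tag{9}$$

**Proof.** Condition on $\Lambda$ and put $b=\sqrt{\beta(\Lambda)}$. By (3), $\langle\varphi_k,y\rangle$ is distributed as $\mu_2(k,\Lambda)\,g$. The factor $\mu_2(k,\Lambda)$ is at least $\langle\varphi_k,\varphi_k\rangle=1$ for $k\in\Lambda$, and at most $b$ for $k\notin\Lambda$. Hence, also when $b=0$,

$$
\begin{aligned}
P\big(|\langle\varphi_k,y\rangle|\le tb\;\big|\;\Lambda\big)&\le P(|g|\le tb\mid\Lambda)=G(tb), && k\in\Lambda,\\
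P\big(|\langle\varphi_k,y\rangle|> tb\;\big|\;\Lambda\big)&\le P(|g|>t)=2Q(t), && k\notin\Lambda.
\end{aligned}
$$

Failure requires at least one of these $m$ events. Adding their probabilities and averaging over $\Lambda$ gives

$$P_f\le s\,\mathbb E_\Lambda\{G(tb)\}+2(m-s)\,Q(t). \tag{10}$$

On $[0,\infty)$ the derivative $G'(u)=\sqrt{2/\pi}\,e^{-u^2/2}$ is positive and decreasing, so $G$ is increasing and concave. By Jensen's inequality and $(\mathbb E_\Lambda b)^2\le\mathbb E_\Lambda b^2=\rho^2(s)$,

$$\mathbb E_\Lambda\{G(tb)\}\le G(t\,\mathbb E_\Lambda b)\le G(t\rho(s)). \tag{11}$$

This proves (8), and $t=\gamma/\rho(s)$ gives (9). ∎

Theorem 2 of [1] is the case of (9) in which $\Lambda$ is uniform and

$$\gamma^2=\frac{2\rho^2(s)}{1-\rho^2(s)}\ln\frac{m-s}{s\,\rho(s)}. \tag{12}$$

It is therefore proved whenever its statement makes sense, that is, whenever (12) defines a number $\gamma\ge0$. No property of this particular value is used. Stopping at the middle term of (11) also shows that $\rho(s)$ can be replaced in (8) by $\mathbb E_\Lambda\sqrt{\beta(\Lambda)}$, which is never larger.

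## 5. EXAMPLE AND ANALYSIS

This section is not needed for Theorem 2. It uses two elementary estimates for $u\ge0$:

$$G(u)\le\sqrt{2/\pi}\;u,\qquad 2Q(u)=\sqrt{2/\pi}\int_0^\infty e^{-(u+r)^2/2}\,dr\le e^{-u^2/2}. \tag{13}$$

We first show that avoiding the minimization also avoids a case distinction. Formula (6) can break down on some supports even when the final bound is small. Take $s=2$, $m\ge5$ and $d=m-1$. With $e_1,\dots,e_d$ the standard basis, let

$$\varphi_1=e_1,\qquad \varphi_2=\frac{\sqrt3\,e_1+e_2}{2},\qquad \varphi_3=\frac{\sqrt3\,e_1-e_2}{2},\qquad \varphi_k=e_{k-1}\quad(4\le k\le m).$$

Then $\beta$ equals $3/2$ on $\{2,3\}$ and $1$ on $\{1,2\}$ and $\{1,3\}$. It equals $3/4$ on the $3(m-3)$ supports containing exactly one of the first three atoms, and $0$ on the rest. For a uniform support,

$$\rho^2(2)=\frac{9m-13}{2m(m-1)}<1.$$

Thus (12) defines a positive $\gamma$, and by (13) the bound (9) is $O(\sqrt{\ln m/m})$. However, (6) divides by zero on $\{1,2\}$, and on $\{2,3\}$ it gives

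$$\eta_{opt}^2=-6\ln\frac{m-2}{\sqrt6}<0.$$

A complete version of the original argument must therefore provide for supports with $\beta\ge1$ and establish concavity on a range that includes them. This can be done. For $\beta>0$, the substitution $\eta=t\sqrt\beta$ writes the infimum of (5) over $\eta\ge0$ as an infimum of concave functions of $\beta$, so that infimum is concave. Section 4 shows that once this substitution is made, there is no need to take the infimum at all.

Next, the free parameter in (8) gives an explicit form of the scaling law $s^3\lesssim d/\ln m$, which [1] derives by approximation.

**Corollary 3** *In the model of Section 2, suppose that $\rho^2(s)\le Cs/d$ for some $C>0$, and let $0<\varepsilon<1$. Then $P_f\le\varepsilon$ provided that*

$$s^3\le\frac{\pi\varepsilon^2}{16\,C}\cdot\frac{d}{\ln(2m/\varepsilon)}. \tag{14}$$

**Proof.** Take $t^2=2\ln(2m/\varepsilon)$ in (8) and apply (13). The second term is at most $me^{-t^2/2}=\varepsilon/2$. The square of the first term is at most

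$$\frac2\pi\,s^2t^2\rho^2(s)\le\frac{4C}{\pi}\cdot\frac{s^3\ln(2m/\varepsilon)}{d}\le\frac{\varepsilon^2}{4}.$$

The two terms therefore add up to at most $\varepsilon$. ∎

## 6. CONCLUSION AND FUTURE PLANS

With the threshold $t\sqrt{\beta(\Lambda)}$, the average coherence bound of [1] follows from a union bound and the concavity of $G$. The proof involves no optimization, treats all supports alike and loses nothing in the constants.

A natural next question is the multichannel extension proposed in [1]. There $|g|$ is replaced by the norm of a Gaussian vector, whose distribution function is no longer concave near zero. The same scaling of the threshold is available, but step (11) would need a substitute.
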